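# The Price of Flexibility: Welfare versus Amortized Switching for Dispatch under Arbitrary Joins and Leaves

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowdsourcing platforms that share capacity-limited workers face a generalized assignment problem whose participants keep changing. We ask how much welfare can be guaranteed after every join or leave, when an overloaded worker may drop tasks freely but moving a platform between workers is costly. At most $N$ platforms are present, and switches are amortized over events. For arbitrary demands and rewards, a deterministic polynomial-time algorithm keeps $1/2-\varepsilon$ of the optimum with $O_\varepsilon(\log^2N)$ switches per event. Keeping $1/2+\varepsilon$ with certainty takes $\Omega_\varepsilon(N)$, even if the future is known. For demands that are sufficiently small relative to capacities, the trade-off is a staircase. With $\Gamma_k=1-(1-1/k)^k$, every fixed ratio strictly between $\Gamma_{k+1}$ and $\Gamma_k$ costs $\Theta(N^{1/k})$ switches per event, with or without randomization. For small demands and ratios below $1-1/e$, a decentralized rule moves each platform a number of times that is logarithmic in the reward range. For unknown stochastic rewards in a known positive range, the algorithms have approximation regret $O(\log T)$ per platform, whenever the platforms join.**

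## I. Introduction

Crowdsourcing platforms often recruit from one pool of workers. In the $Crowd^2$ model of Chen *et al.* [1], each platform sends its task stream to a worker, and an overloaded worker abandons some tasks. That work identifies *flexibility*, the ability to absorb platforms that join and leave, as a central requirement. Its mechanism recomputes a 2-approximate mapping in every epoch, and its guarantee for joins assumes that the last platform arrives early.

When joins and leaves never stop, recomputation may redirect almost every stream at every event. The basic question is then how much welfare survives if few platforms switch workers. Answering it involves three difficulties.

First, one event can change the optimum by any factor. A mapping therefore cannot simply be reused for a while, as it can in unweighted matching.

Second, a worker's knapsack value is not submodular. Applying a greedy rule to its fractional relaxation and then rounding loses a factor of 2 twice.

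Third, a platform may have very different rewards at different workers. It cannot be classified once as important or negligible.

Existing works leave this question open. Static algorithms [2]–[6] do not limit switching, and online algorithms [7]–[9] allow no departures. For small demands, dynamic submodular maximization [12] gives a ratio near $1/4$ with logarithmically many switches.

In this paper, we establish the trade-offs in Table I. The main tool is a layered algorithm that turns an arbitrary sequence of joins and leaves into $k$ batches of increasing reward. The batches are rebuilt at different frequencies and separated by adaptively chosen reward gaps. For arbitrary demands, the gaps let a single factor of 2 pay for both commitment and rounding. For small demands, they show that $N^{1/k}$ switches per event buy exactly the $k$-batch ratio of Feng and Niazadeh [9]. We also give a decentralized rule and an extension to bandit feedback.

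**TABLE I.** Amortized switches per event for a fixed ratio $\rho$. "Small" means below a fraction of capacity that depends only on $\rho$, and $\Delta$ is the ratio of the largest reward to the smallest.

| Demands | Ratio kept at all times | Switches |
|---|---|---|
| Arbitrary | $\rho<1/2$ | $O(\log^2N)$ |
| Arbitrary | $\rho>1/2$, with certainty | $\Omega(N)$ |
| Small | $3/4<\rho<1$ | $\Theta(N)$ |
| Small | $19/27<\rho<3/4$ | $\Theta(\sqrt N)$ |
| Small | $\Gamma_{k+1}<\rho<\Gamma_k$ | $\Theta(N^{1/k})$ |
| Small | $\rho<1-1/e$ | $O(\log(1+\Delta))$ |

## II. System Model

### A. Motivating Cases

**Switching Workers.** Take two unit-capacity workers and $K$ tiny platforms, each with demand and reward $1/K$. A large platform with demand and reward 1 appears at one worker and leaves. Another then appears at the other worker, and so on. An optimal mapping moves all $K$ tiny platforms each time.

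**Dropping Tasks.** Now take one worker, and let the large platform have reward $2/\rho$. To keep a ratio $\rho$, the worker must drop all tiny tasks when it joins and resume at least $\rho K$ of them when it leaves. If these local decisions were counted, no constant ratio would be possible at sublinear cost; see also [13]. We therefore count only changes of worker selection, which is the decision variable in [1].

### B. System Settings and Models

**Platforms and Links.** There are $M$ workers, and worker $m$ has capacity $C_m$. The system starts empty. Each *event* $t=1,2,\dots$ is the join or leave of one platform, and a returning platform counts as new. At most $N\ge2$ platforms are present at once.

A joining platform $n$ reveals a *link* $\ell=(n,m)$ for each worker $m$ that it can reach. The link has a reward $u_\ell>0$ and a demand $c_\ell\in(0,C_m]$. Its *size* is $s_\ell=c_\ell/C_m$, and its *density* is $u_\ell/s_\ell$. We write $\sigma$ for an upper bound on all sizes. The mapping problem of [1] is the case in which demands depend only on the platform and rewards are its logarithmic utilities.

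**Welfare.** For a link set $S$, let $S_m$ be its links at worker $m$, and let $u(S)$ and $s(S)$ be its total reward and size. A *mapping* contains at most one link of each platform. It is *feasible* if $s(S_m)\le1$ for all $m$. The welfare $W(\Pi)$ of a mapping $\Pi$ is the largest reward of a feasible subset of $\Pi$. Our algorithms name explicitly a feasible subset for the workers to *admit*.

**Switching Rate.** A *switch* occurs when a platform that is present before and after an event changes, gains or loses its link in the mapping. An algorithm has *rate* $\kappa$ if it makes at most $\kappa t$ switches in the first $t$ events, for every $t$.

### C. Problem Formulation

Let $\mathrm{OPT}_t$ be the optimal welfare of the platforms present after event $t$. Given $\rho$, we seek the smallest rate at which one can maintain mappings $\Pi_t$ of these platforms with
$$W(\Pi_t)\ge\rho\,\mathrm{OPT}_t\qquad\text{for every }t. \tag{1}$$

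## III. Online Algorithm Design

### A. Relaxation and Rounding

For a link set $E$, let $\mathcal P(E)$ consist of the vectors $x\ge0$ supported on $E$ with
$$\sum\nolimits_m x_{n,m}\le1\ \ \forall n,\qquad \sum\nolimits_n s_{n,m}x_{n,m}\le1\ \ \forall m .$$
We identify sets with their indicator vectors. Let $E^t$ be the links present after event $t$, and let $\Lambda_t=\max\{u\cdot x:x\in\mathcal P(E^t)\}$.

A mapping is *almost feasible* if deleting at most one link per worker makes it feasible. It then splits into two feasible mappings.

**Proposition 1** (Shmoys and Tardos [3]; see also [4])**.** *Given $x\in\mathcal P(E)$ and weights $p$, one can find in polynomial time an almost feasible mapping $Y$ in the support of $x$ with $p(Y)\ge p\cdot x$. In particular, $\mathrm{OPT}_t\le\Lambda_t\le2\,\mathrm{OPT}_t$.*

To measure how many platforms matter at reward scale $\theta$, define
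$$\nu_t(\theta)=\max_{x\in\mathcal P(E^t)}\sum\nolimits_\ell\min\{1,u_\ell/\theta\}\,x_\ell ,$$
where every coefficient is 1 if $\theta=0$.

### B. Dispatch with Layered Rebuilding

**Alg. 1** takes integers $k\ge1$, $J\ge2$ and $1/\delta\ge2$. Set
$$B=\delta^{-J},\quad h=k/\delta,\quad R=\max\{2B,\lceil N^{1/k}\rceil\},\quad \tau_i=R^{k-i}.$$

Level $i\in\{1,\dots,k\}$ is rebuilt every $\tau_i$ events, most recently at time $t_i$. It stores a mapping $X_i$, a *ceiling* $\psi_i$ and a *cut* $\theta_i$. Stored mappings are not edited when platforms leave. We fix $\theta_0=0$ and $\psi_k=\theta_k=\infty$, and write
$$E_i(\theta)=\{\ell\in E^{t_i}:\theta_{i-1}<u_\ell\le\theta\}.$$

A *level rule* supplies a rounding method and an objective $H_i$ that depends on the lower levels. Let $G_i(\theta)$ be the maximum of $H_i$ over $\mathcal P(E_i(\theta))$.

> **Algorithm 1: Layered Dispatch** (run at $t=0$ and after each event $t$)
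>
> For $i=1,\dots,k$ in order, if $\tau_i$ divides $t$:
> 1. If $i<k$, let $\psi_i$ be the largest number of the form $\delta^j$, $j\in\mathbb Z$, with $\nu_t(\psi_i)\ge h\tau_i$. Let $\psi_i=0$ if there is none.
> 2. If $i<k$, choose $\theta_i\in\{\psi_i,\delta\psi_i,\dots,\delta^{J-1}\psi_i\}$ to minimize $G_i(\theta_i)-G_i(\delta\theta_i)$.
> 3. Maximize $H_i$ over $\mathcal P(E_i(\delta\theta_i))$, and round the solution to an almost feasible $X_i\subseteq E_i(\delta\theta_i)$.
>
> In $\Pi_t$, each present platform uses its link in the highest level that contains one.

Level $i$ uses rewards up to $\delta\theta_i$, while level $i+1$ uses rewards above $\theta_i$. Step 2 places this gap where it costs little.

### C. Linear Rule for Arbitrary Demands

Take an integer $1/\eta\ge6$, and set $\delta=\eta^2$ and $J=1+1/\eta$. After level $i$, worker $m$ records a link set $A^i_m$ of size at most 1 and reward $V^i_m$, starting from $A^0_m=\emptyset$. The objective is $H_i(x)=p^i\cdot x$, where
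$$p^i_\ell=(1-\eta)u_\ell-s_\ell V^{i-1}_m\qquad\text{for }\ell=(n,m). \tag{2}$$

Take a maximizer supported on links with $p^i_\ell>0$, and round it to $Y_i$ by Proposition 1. Split each nonempty $Y_{i,m}$ into a single link and a remainder of size at most 1. Let $X_{i,m}$ be the part with larger $p^i$-value.

The set $A^i_m$ consists of $X_{i,m}$ and the longest prefix of $A^{i-1}_m$, in decreasing density order, that still fits. Worker $m$ admits $A^k_m\cap\Pi_t$.

### D. Concave Rule for Small Demands

For a vector $x\ge0$, a worker $m$ and a density $w>0$, define the load
$$y(x)(m,w)=\sum_{\ell\text{ at }m:\ u_\ell/s_\ell\ge w}s_\ell x_\ell .$$
Write $\langle g\rangle=\sum_m\int_0^\infty g(m,w)\,dw$, so that $\langle y(x)\rangle=u\cdot x$. Then $F(x)=\langle\min\{1,y(x)\}\rangle$ is the reward from filling each worker fractionally in decreasing density order.

Each worker admits the longest prefix of its links in that order that fits. This prefix takes everything or fills at least $1-\sigma$ of the capacity. Its reward therefore shows that
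$$W(\Pi)\ge(1-\sigma)F(\Pi). \tag{3}$$

Take an integer $1/\eta\ge2$, set $\delta=\eta^3$ and $J=1/\delta$, and assume $\sigma\le\eta^4$. We use the polynomials of [9], with a smoothed last stage:
$$f_r(y)=\Big(1-\frac{(1-y)_+}{r}\Big)^r\ \ (r\ge1),\qquad f_0(y)=\Big(1-\frac{(1-y)_+}{\eta}\Big)_+ .$$
Let $\Phi_r(y)=\int_0^y(1-f_r)$ and $Z_i=X_1\cup\dots\cup X_i$. The objective is the concave function
$$H_i(x)=\big\langle\Phi_{k-i}(y(Z_{i-1}+x))-\Phi_{k-i}(y(Z_{i-1}))\big\rangle .$$
The solution is rounded independently over platforms, and this step is derandomized in Appendix E.

### E. Decentralized Dispatch by Seniority

Suppose that rewards lie in a known range $[u^{\min},u^{\max}]$ with $u^{\min}>0$, and let $\Delta=u^{\max}/u^{\min}$. Put $f(y)=\min\{1,e^{y-1}\}$ and $\Phi(y)=\int_0^y(1-f)$. For a link $\ell=(n,m)$ and a link set $S$, define the *quote*
$$q_\ell(S)=\int_0^{u_\ell/s_\ell}\big[\Phi(y(S)(m,w)+s_\ell)-\Phi(y(S)(m,w))\big]dw .$$
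Worker $m$ can compute it from its own links.

Each worker queues its links in order of arrival. A platform $n$ using link $\ell$ has *share* $\alpha_n=q_\ell(S)$, where $S$ is the set of links ahead of $\ell$ in the queue. An idle platform has share 0.

> **Algorithm 2: Seniority Dispatch** (run after each event)
>
> A leaving platform is deleted from its queue, and a joining platform starts idle. While some link $\ell=(n,m)$ has $q_\ell(\Pi)>(1+\varepsilon)\alpha_n+\varepsilon u^{\min}$, platform $n$ moves to the end of the queue of worker $m$.

### F. Dispatch with Bandit Feedback

Now let the system run for $T\ge2$ time slots. Before each slot, any platforms may join or leave, possibly depending on the past. At most $\bar N$ platforms ever join. Demands are known. Each link has i.i.d. rewards in $[u^{\min},u^{\max}]$, with a law fixed at the join and unknown mean $u_\ell$. A reward is observed only when the link is admitted.

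We run either algorithm on optimistic indices $\bar u_\ell$, initially $u^{\max}$. When the number $c$ of observations of a link reaches a power of two, we set
$$\bar u_\ell=\min\{u^{\max},\ \text{sample mean}+u^{\max}\sqrt{(\ln T)/c}\}.$$
The change is passed to the algorithm as a leave followed by a join. The *$\rho$-regret* $\mathcal R_\rho(T)$ is the expected sum over slots of $\rho$ times the current optimum minus the admitted reward.

## IV. Performance Analysis

Lemmas 1 and 2 hold after every event $t$. They hold for any choice among the candidate cuts and any almost feasible mappings $X_i\subseteq E_i(\delta\theta_i)$. They yield Theorems 1 and 3, whose limits are given by Theorems 2 and 4.

**Lemma 1** (Separated Levels)**.** *Alg. 1 satisfies the following.*

*(a) $\theta_{i-1}\le\psi_{i-1}\le\delta\theta_i$ for $2\le i\le k$.*

*(b) $\sum_{i<k}\tau_i\psi_i\le\delta\Lambda_t$.*

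*(c) $L_i:=\max\{u\cdot x:x\in\mathcal P(E_i(\psi_i))\}\le2\Lambda_t$ for all $i$.*

*(d) Its rate is at most $8BRk^2/\delta$.*

*Proof.* See Appendix A. □

**Lemma 2** (Bounded Staleness)**.** *Let $O$ be an optimal feasible mapping at time $t$. Let $O_i=O\cap E_i(\theta_i)$ and $Z=\bigcup_iX_i$. The sets $O_i$ are disjoint, and*
$$\sum\nolimits_iu(O_i)\ge\mathrm{OPT}_t-\delta\Lambda_t,\qquad u(Z\setminus\Pi_t)\le\delta\Lambda_t+2\delta\,u(Z).$$

*Proof.* See Appendix B. □

Throughout the theorems, $0<\varepsilon\le1/2$.

**Theorem 1** (Arbitrary Demands)**.** *For arbitrary demands and rewards, Alg. 1 with the linear rule satisfies (1) with $\rho=1/2-\varepsilon$ at rate $(1/\varepsilon)^{O(1/\varepsilon)}\log^2N$. It is deterministic and takes polynomial time per event.*

*Proof.* See Appendix C. □

**Theorem 2** (Barrier at One Half)**.** *For every $\varepsilon$ and all large $N$, there is an event sequence on which every sequence of mappings satisfying (1) with $\rho=1/2+\varepsilon$ makes $\Omega_\varepsilon(N)$ switches per event.*

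*Proof.* See Appendix D. □

**Theorem 3** (Small Demands)**.** *Fix $k\ge1$ and suppose $\sigma\le(\varepsilon/(28k))^4$. Alg. 1 with the concave rule satisfies (1) with $\rho=\Gamma_k-\varepsilon$ at rate $O_{k,\varepsilon}(N^{1/k})$. It is deterministic and takes polynomial time per event.*

*Proof.* See Appendix E. □

**Theorem 4** (Matching Lower Bound)**.** *Fix $k\ge2$, $\varepsilon$ and $\sigma>0$. For all large $N$, there is an event sequence with sizes at most $\sigma$ on which satisfying (1) with $\rho=\Gamma_k+\varepsilon$ takes $\Omega_{k,\varepsilon,\sigma}(N^{1/(k-1)})$ switches per event. This holds even if the sequence is known in advance, and welfare and switches are measured in expectation.*

*Proof.* See Appendix F. □

**Corollary 1** (Staircase)**.** *Fix $\rho\in(\Gamma_{k+1},\Gamma_k)$. For every sufficiently small fixed $\sigma>0$, the optimal rate for (1) is $\Theta(N^{1/k})$.*

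*Proof.* Apply Theorem 3 with $k$ and Theorem 4 with $k+1$. □

**Theorem 5** (Decentralized Dispatch)**.** *For sizes at most $\sigma$ and rewards in $[u^{\min},u^{\max}]$, Alg. 2 satisfies (1) with $\rho=1-1/e-2\sigma-2\varepsilon$. Each platform moves at most $\log_{1+\varepsilon}(1+\Delta)$ times during its entire stay.*

*Proof.* See Appendix G. □

**Theorem 6** (Regret under Arbitrary Joins and Leaves)**.** *In the setting of Section III-F, use the algorithm of Theorem 1, 3 or 5 under its assumptions. Let $\rho>0$ be its ratio and $\kappa$ its rate. It makes $O((\kappa+1)M\bar N\log T)$ switches, and for every $\gamma\in(0,1)$,*
$$\mathcal R_\rho(T)=O\big(u^{\max}(M\bar N+\sqrt{M\bar NNT\log T})\big),\qquad \mathcal R_{\rho-\gamma}(T)=O\big(u^{\max}M\bar N\Delta\gamma^{-1}\log T\big).$$

*Proof.* See Appendix H. □

**Remarks.** The rates in Theorems 1 and 3 depend on neither $M$ nor the reward range. Both lower bounds use constantly many identical workers, worker-independent demands and $\Delta\le N$. They therefore apply to the mapping problem of [1], in which a platform may reach only some workers.

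The exploitation phase of [1] uses a 2-approximate mapping, so its regret bounds are properly compared with $1/2$-regret. For joins, it gives $O(T^\xi)$ when the last join occurs by epoch $O(\log T^\xi)$. Theorem 6 gives $O(\log T)$ per platform at any fixed ratio below $1/2$, with no restriction on join times.

Alg. 1 needs a coordinator and the bound $N$, and its constants are large. Its switching bounds are amortized. We make no claim about truthful reporting.

## V. Related Work

### A. Static and Online Assignment

Generalized assignment has $1/2$-approximations [2]–[4], improved to $1-1/e$ and slightly beyond [5], [6]. For small items that arrive online with free disposal, Feldman *et al.* [7] obtain $1-1/e$. Accounting separately for each price level appears in [8], [9].

Feng and Niazadeh [9] prove that $\Gamma_k$ is the optimal ratio for fractional allocation in $k$ irrevocable batches. The constant $\Gamma_k$, the polynomials $f_r$ and their recursion are theirs, and our proof of Theorem 4 repeats a nested $k$-batch instance with that value. These works have no departures or reassignments. Our contribution here is to show that the same constants govern fully dynamic switching, and to find the exact exponents.

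### B. Optimization with Bounded Recourse

Krishnaswamy *et al.* [10] show that fully dynamic load balancing on unrelated machines needs $n^{\Omega(1/\alpha)}$ recourse for ratio $\alpha$, even offline. For dynamic knapsack constraints, Feldman *et al.* [13] study recourse relative to an offline benchmark, because absolute bounds fail when every admission is counted.

Dütting *et al.* [11] determine the ratios achievable with constant recourse for insertion-only submodular maximization under a cardinality constraint. With deletions and a matroid constraint, they obtain $1/4-\varepsilon$ with logarithmic recourse [12]. That result covers general submodular functions and bounds each update, and it applies to our small-demand problem through (3). Our bounds are amortized and specific to assignment, but they reach the optimal thresholds and also cover non-submodular knapsack welfare.

Lazy rebuilding and gaps between weight classes are used in dynamic matching [14], and nested rebuilding is used in [15]. Alg. 2 combines ordered marginal contributions [16], [17] with local search on an auxiliary potential [18].

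### C. Bandit-based Dispatch

Decentralized bandits with capacity-limited servers are studied in [1], [20]. Theorem 6 uses the standard optimistic analysis of approximation regret [19]. The dynamic algorithms add the switching guarantee.

## VI. Conclusion

With arbitrary demands, $1/2$ is the exact threshold between polylogarithmic and linear amortized switching, for guarantees that hold with certainty. With small demands, the cost rises above $1-1/e$ through the steps $\Theta(N^{1/k})$.

We do not settle the rates at the threshold ratios themselves, or worst-case bounds per event. For arbitrary demands with welfare guaranteed only in expectation on a fixed sequence, our results place the threshold for polylogarithmic switching in $[1/2,\,1-1/e]$. Its value remains open.

## Appendix

We fix a time $t$ and write $\Lambda=\Lambda_t$ and $\mathrm{OPT}=\mathrm{OPT}_t$. We have $t_1\le\dots\le t_k=t$ and $t-t_i<\tau_i$. Rebuilding a level also rebuilds all higher levels, so the levels below $i$ have not changed since $X_i$ was computed.

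### A. Proof of Lemma 1

Three facts follow from the definition of $\nu$:

- $\nu_t(\theta)$ is nonincreasing in $\theta$.
- $\theta\nu_t(\theta)$ is nondecreasing in $\theta$ and is at most $\Lambda_t$.
- One event changes $\nu_t(\theta)$ by at most 1.

Also, $\nu_t$ is constant below the smallest present reward and is less than 1 above $N$ times the largest. Hence $\psi_i$ can be found with polynomially many linear programs.

(a) The first inequality holds by construction. The second is trivial if $i=k$ or $\psi_{i-1}=0$. Otherwise,
$$\nu_{t_i}(B\psi_{i-1})\ge\nu_{t_i}(\psi_{i-1})/B\ge(h-1)\tau_{i-1}/B\ge h\tau_i ,$$
since $R\ge2B$ and $h\ge2$. Thus $\psi_i\ge B\psi_{i-1}$, and $\delta\theta_i\ge\psi_i/B\ge\psi_{i-1}$.

(b) If $i<k$ and $\psi_i>0$, then $\Lambda\ge\psi_i\nu_t(\psi_i)\ge(h-1)\tau_i\psi_i$. Sum over $i$ and use $(k-1)/(h-1)\le\delta$.

(c) We have $L_k\le\Lambda$. For $i<k$, part (b) gives $L_i\le\psi_i\nu_{t_i}(\psi_i)\le\psi_i\nu_t(\psi_i)+\tau_i\psi_i\le2\Lambda$.

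(d) Let $i<k$. If $\psi_i>0$, then $\theta_i\ge(\psi_i/\delta)/B$, so $\nu_{t_i}(\theta_i)\le B\nu_{t_i}(\psi_i/\delta)<Bh\tau_i$. If $\psi_i=0$, then $\nu_{t_i}(0)<h\tau_i$.

The mapping $X_{i+1}$ splits into two feasible mappings with rewards above $\theta_i$. Therefore
$$|X_{i+1}|\le2\nu_{t_{i+1}}(\theta_i)\le2(Bh+1)\tau_i\le4Bh\tau_i .$$
Since $|X_1|\le N\le R\tau_1$, every level has $|X_i|\le4BhR\tau_i$.

A platform can switch only if it appears in the old or new mapping of a rebuilt level. Level $i$ thus causes at most $8BhR\tau_i$ switches once every $\tau_i$ events. Summing over the $k$ levels proves the bound. □

### B. Proof of Lemma 2

By Lemma 1(a), each reward lies in exactly one interval $(\theta_{i-1},\theta_i]$. A link of $O$ with reward in that interval is missing from $O_i$ only if its platform joined after $t_i$. There are fewer than $\tau_i$ such links, and none for $i=k$. Lemma 1(b) gives the first inequality.

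Likewise, the links of $Z$ whose platforms have left have total reward at most $\sum_{i<k}\tau_i\psi_i\le\delta\Lambda$.

Suppose that a present platform uses a link $\ell$ from level $j$. Its link in a level $i<j$, if any, has reward at most $\delta\theta_i\le\delta^{j-i}\theta_{j-1}\le\delta^{j-i}u_\ell$. These rewards sum to at most $2\delta u_\ell$. Summing over platforms gives the second inequality. □

### C. Proof of Theorem 1

Write $g^i_m=V^i_m-V^{i-1}_m$, $g^i=\sum_mg^i_m$, $V_m=V^k_m$ and $V=\sum_mV_m$.

*Step 1: the gain of one level.* Suppose $X=X_{i,m}$ is nonempty. If not all of $A^{i-1}_m$ is retained, then the retained prefix together with the next link has size above $1-s(X)$. Its average density is at least that of $A^{i-1}_m$, which is at least $V^{i-1}_m$. The next link has reward at most $\delta\theta_{i-1}\le\delta u(X)$.

In all cases, the retained reward is therefore at least $(1-s(X))V^{i-1}_m-\delta u(X)$. By (2) and $\delta\le\eta/2$,
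$$g^i_m\ge p^i(X_{i,m})+\tfrac\eta2\,u(X_{i,m})\ge0 . \tag{4}$$
This also holds when $X_{i,m}$ is empty, in which case $g^i_m=0$. Since $X_{i,m}$ is the better part of $Y_{i,m}$, and one part is a single link,
$$p^i(Y_{i,m})\le2g^i_m,\qquad p^i(Y_{i,m})\le g^i_m+\delta\theta_i . \tag{5}$$
In particular, $u(Z)\le2V/\eta$ and $G_i(\delta\theta_i)\le p^i(Y_i)\le2g^i$.

*Step 2: one factor of 2 pays for both losses.* We claim that every worker satisfies
$$\sum_ip^i(Y_{i,m})+\sum_is(O_{i,m})V^{i-1}_m\le(2+2\delta)V_m+2\delta u(O_m). \tag{6}$$
If the worker receives no link, the left side is zero. Otherwise, let $j$ be the last level with $X_{j,m}\ne\emptyset$. Then $V_m=V^j_m>\theta_{j-1}$, and $Y_{i,m}=\emptyset$ for $i>j$. We use $\sum_is(O_{i,m})\le1$ and the geometric growth of the cuts.

Suppose that $O_{i,m}=\emptyset$ for all $i>j$. The second sum is then at most $V^{j-1}_m$. Apply the second bound of (5) below level $j$ and the first bound at level $j$. The first sum is at most $V^{j-1}_m+2\delta\theta_{j-1}+2g^j_m$. The total is at most $(2+2\delta)V_m$.

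Otherwise, $j<k$ and $u(O_m)>\theta_j$. The second sum is at most $V_m$. By the second bound of (5), the first sum is at most $V_m+2\delta\theta_j$. This proves (6).

*Step 3: the cost of the gaps.* Let $d_i=G_i(\theta_i)-G_i(\delta\theta_i)$, so that $d_k=0$. For $i<k$, the $J$ candidate differences telescope, giving $Jd_i\le G_i(\psi_i)$. Split a maximizer for $G_i(\psi_i)$ into three parts.

- Links with reward at most $\theta_i$ contribute at most $G_i(\theta_i)\le2g^i+d_i$.
- The other links that are still present at $t_{i+1}$ lie in $E_{i+1}(\delta\theta_{i+1})$, by Lemma 1(a). Their $p^{i+1}$-value is at most $2g^{i+1}$. By (2), their $p^i$-value is at most $2g^{i+1}+g^i$.
- The remaining links belong to fewer than $\tau_i$ platforms and contribute at most $\tau_i\psi_i$.

Hence $(J-1)d_i\le3g^i+2g^{i+1}+\tau_i\psi_i$. As $J-1=1/\eta$,
$$\sum\nolimits_id_i\le5\eta V+\delta\Lambda . \tag{7}$$

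*Step 4: conclusion.* Since $O_i\in\mathcal P(E_i(\theta_i))$, we have $p^i(O_i)\le p^i(Y_i)+d_i$. Sum over $i$ and apply (2), (6) and (7):
$$(1-\eta)\sum\nolimits_iu(O_i)\le(2+2\delta+5\eta)V+2\delta\,\mathrm{OPT}+\delta\Lambda .$$
Lemma 2, $\Lambda\le2\,\mathrm{OPT}$ and $\delta\le\eta/6$ give $(1-2\eta)\mathrm{OPT}\le(2+6\eta)V$. Thus $V\ge(1-5\eta)\mathrm{OPT}/2$.

By Lemma 2 and $u(Z)\le2V/\eta$, the admitted reward is at least
$$V-u(Z\setminus\Pi_t)\ge(1-4\eta)V-2\eta^2\mathrm{OPT}\ge(\tfrac12-5\eta)\mathrm{OPT}.$$
Take $1/\eta=\lceil5/\varepsilon\rceil$ and $k=\lceil\log_2N\rceil$. Then $R=2B$, and Lemma 1(d) gives the stated rate. Each event requires polynomially many linear programs and roundings. □

### D. Proof of Theorem 2

Take $M=\lceil2/\varepsilon\rceil$ unit-capacity workers. First, $K=N-M$ tiny platforms join, each with demand and reward $1/K$ at every worker. Then $K$ identical *passes* follow.

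A pass runs through all vectors $v\in\{0,1/M^2,2/M^2,\dots,1\}^M$. For each $m$ with $v_m>0$, a platform joins that reaches only worker $m$, with demand 1 and reward $v_m$. After all of these have joined, they leave. A pass has $O_\varepsilon(1)$ events.

Consider a pass with $S$ switches. Let $\lambda_m$ be the total demand of the tiny platforms mapped to $m$ at its start, counting idle ones at worker 1. Then $\sum_m\lambda_m=1$. The pass contains the vector $v$ obtained by rounding $\lambda$ up to the grid, and $1\le\sum_mv_m\le1+1/M$.

When the platforms of this vector are all present, each worker admits its large task or tiny tasks, but not both. Hence
$$W\le\sum\nolimits_mv_m+S/K\le1+1/M+S/K .$$
Placing all tiny platforms at a worker with the smallest $v_m$ shows that $\mathrm{OPT}\ge2-1/M$. The ratio $1/2+\varepsilon$ therefore forces $S/K\ge2\varepsilon-2/M\ge\varepsilon$.

The whole sequence has $O_\varepsilon(K)$ events and at least $\varepsilon K^2$ switches. □

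### E. Proof of Theorem 3

Take $1/\eta=\lceil27k/\varepsilon\rceil$, so that $\sigma\le\eta^4$. Each $f_r$ is nondecreasing and $(1/\eta)$-Lipschitz, takes values in $[0,1]$, and equals 1 on $[1,\infty)$. Thus $0\le H_i(x)\le u\cdot x$, and for $y,y'\ge0$,
$$\Phi_r(y')\ge\Phi_r(y)+(1-f_r(y))(y'-y)-(y'-y)^2/(2\eta). \tag{8}$$
Since $\Phi_r$ is constant beyond 1, discarding any of the least dense load of $x$ above 1 at a worker does not change $H_i(x)$.

*Step 1: optimization and rounding.* Solve each concave program of level $i$ to additive error $\delta L_i$, which takes polynomial time. Use the attained values to choose the cut. They lie in $[0,L_i]$, so the smallest of the $J$ differences is at most $\delta L_i$. The solution $x$ to be rounded therefore has $H_i(x)\ge G_i(\theta_i)-2\delta L_i$. This also holds for $i=k$.

Let each platform independently choose link $\ell$ with probability $x_\ell$. Call the result $X$, and put $\xi=y(X)-y(x)$. Pointwise, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma y(x)$. By (8),
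$$H_i(X)\ge H_i(x)+\big\langle(1-f_{k-i}(y(Z_{i-1}+x)))\,\xi-\xi^2/(2\eta)\big\rangle .$$
The right side is an explicit quadratic polynomial in the link indicators, with expectation at least $H_i(x)-\delta L_i/2$. The method of conditional expectations finds an $X$ that attains this bound.

At each worker, keep the shortest prefix of $X$ in decreasing density order with size at least 1, or keep everything if there is none. This defines an almost feasible $X_i$ with the same objective value. By Lemma 1(c),
$$H_i(X_i)\ge G_i(\theta_i)-5\delta\Lambda,\qquad u(X_i)\le2L_i\le4\Lambda . \tag{9}$$

*Step 2: a first-order inequality.* Define the following functions of $(m,w)$:
$$a_i=y(X_i),\quad o_i=y(O_i),\quad z_i=\min\{1,y(Z_i)\},\quad \varphi_i=f_{k-i}(z_i).$$
Here $z_0=0$ and $\varphi_0=f_k(0)=1-\Gamma_k$.

The vector $x'=(1-\eta^2)X_i+\eta^2O_i$ satisfies the platform constraints. Discarding its excess load puts it in $\mathcal P(E_i(\theta_i))$, so $H_i(x')\le G_i(\theta_i)$.

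Since $a_i,o_i\le2$, we have $\langle(o_i-a_i)^2\rangle\le2\langle o_i+a_i\rangle\le10\Lambda$. Apply (8) at $y(Z_i)$ and then use (9):
$$\langle(1-\varphi_i)(o_i-a_i)\rangle\le5\delta\Lambda/\eta^2+5\eta\Lambda=10\eta\Lambda . \tag{10}$$

*Step 3: the recursion of [9].* For $r\ge1$ and $0\le z\le z'\le1$, the AM–GM inequality on $r+1$ factors gives
$$(1-z'+z)f_r(z')\le\Big(\frac{r+z}{r+1}\Big)^{r+1}=f_{r+1}(z).$$
Also $(1-z'+z)f_0(z')\le f_1(z)+\eta$, because $f_1(z)=z$ and $f_0(z')>0$ implies $1-z'<\eta$.

Thus $\varphi_i-\varphi_{i-1}\le\varphi_i(z_i-z_{i-1})$ for $i<k$, and the same holds for $i=k$ with $\eta$ added. Let $b=\sum_{i=1}^k\varphi_i(z_i-z_{i-1})\ge0$. Telescoping gives
$$1-\varphi_i+b\ge\Gamma_k-\eta\qquad(1\le i\le k). \tag{11}$$
At each point, $\varphi_i=1$ or $a_i=z_i-z_{i-1}$. Therefore
$$\sum\nolimits_i(1-\varphi_i)a_i+b=z_k . \tag{12}$$

*Step 4: conclusion.* Multiply (11) by $o_i$, sum over $i$, and use $\sum_io_i\le1$. By (10) and (12),
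$$(\Gamma_k-\eta)\sum_iu(O_i)\le\Big\langle\sum_i(1-\varphi_i)o_i+b\Big\rangle\le F(Z)+10k\eta\Lambda .$$
Lemma 2 and (9) give $F(\Pi_t)\ge F(Z)-u(Z\setminus\Pi_t)\ge F(Z)-(1+8k)\delta\Lambda$.

Now use the first inequality of Lemma 2, $\Lambda\le2\,\mathrm{OPT}$ and $\delta\le\eta/4$. We obtain $F(\Pi_t)\ge(\Gamma_k-26k\eta)\mathrm{OPT}$. By (3), the admitted reward is at least $(\Gamma_k-27k\eta)\mathrm{OPT}$. Lemma 1(d) gives the rate. □

### F. Proof of Theorem 4

Let $M_i=(k-1)^{i-1}k^{k-i}$, and take $M=M_1$ unit-capacity workers. Put $D_i=M_i-M_{i+1}=M_i/k$ for $i<k$, and $D_k=M_k$. Let
$$L=\lceil1/\sigma\rceil,\qquad Q=\lfloor(N/(ML))^{1/(k-1)}\rfloor .$$

For a set $U_i$ of $M_i$ workers, the procedure $\mathrm{Visit}(i,U_i)$ has three steps.

1. *Batch $i$* joins. It has $D_iLQ^{k-i}$ platforms, each reaching exactly $U_i$, with demand and reward $1/(LQ^{k-i})$.
2. If $i=k$, this moment is a *checkpoint*. Otherwise, perform $Q$ *passes of depth $i$*. Each pass calls $\mathrm{Visit}(i+1,U_{i+1})$ once for every $U_{i+1}\subset U_i$ of size $M_{i+1}$.
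3. Batch $i$ leaves.

Run $\mathrm{Visit}(1,\cdot)$ on all workers. At most $MLQ^{k-1}\le N$ platforms are present at once. By downward induction, a call at depth $i$ has $O_k(LQ^{k-i})$ events.

At a checkpoint, $\mathrm{OPT}=M$, because batch $i<k$ exactly fills $U_i\setminus U_{i+1}$ and batch $k$ fills $U_k$. Let $\beta_i$ be the demand of batch $i$ mapped outside $U_k$. Then
$$W\le M_k+\sum\nolimits_{i<k}\beta_i .$$

Consider a pass of depth $i$ during which batch $i$ makes $S'$ switches. By symmetry, each worker of $U_i$ lies outside $U_k$ at a fraction $1-M_k/M_i$ of the checkpoints of this pass. Comparing with the positions at the start of the pass, the average of $\beta_i$ over these checkpoints is at most
$$D_i\Big(1-\frac{M_k}{M_i}\Big)+\frac{S'}{LQ^{k-i}}=D_i-\frac{M_k}{k}+\frac{S'}{LQ^{k-i}} .$$

There are at least $Q^i$ passes of depth $i$, and they partition the checkpoints equally. If $S$ is the total number of switches, the average welfare over all checkpoints is therefore at most
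$$M-\frac{k-1}{k}M_k+\frac{S}{LQ^k}=\Gamma_kM+\frac{S}{LQ^k}.$$

The ratio $\Gamma_k+\varepsilon$ forces $S\ge\varepsilon MLQ^k$, over $O_k(LQ^{k-1})$ events. This is $\Omega_{k,\varepsilon}(Q)$ switches per event. The last display holds for every realization, so the bound also holds in expectation. □

### G. Proof of Theorem 5

*Moves.* Since $\Phi$ is concave, $q_\ell(S)$ is nonincreasing in $S$. While a platform stays in a queue, the set ahead of it only shrinks, so its share never falls. Each of its own moves multiplies $\alpha_n+u^{\min}$ by more than $1+\varepsilon$. As $0\le\alpha_n\le u^{\max}$, it moves at most $\log_{1+\varepsilon}(1+\Delta)$ times. In particular, the loop terminates.

*Welfare.* Let $y=y(\Pi_t)$ and $b=f(y)-1/e\ge0$. Direct integration gives $\Phi(y)+b=\min\{1,y\}$. The shares telescope along each queue, so $\sum_n\alpha_n=\langle\Phi(y)\rangle$.

Since $f$ is 1-Lipschitz, $\Phi(y+s_\ell)-\Phi(y)\ge s_\ell(1-1/e-\sigma-b)$. At termination, every link $\ell=(n,m)$ therefore satisfies
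$$(1-1/e-\sigma)u_\ell-s_\ell\int_0^\infty b(m,w)\,dw\le q_\ell(\Pi_t)\le(1+\varepsilon)\alpha_n+\varepsilon u_\ell .$$
Summing over an optimal feasible mapping gives
$$(1-1/e-\sigma-\varepsilon)\mathrm{OPT}\le(1+\varepsilon)\langle\Phi(y)\rangle+\langle b\rangle\le(1+\varepsilon)F(\Pi_t).$$
Inequality (3) completes the proof. □

### H. Proof of Theorem 6

Each link's index changes at most $1+\log_2T$ times. The algorithm therefore sees $O(M\bar N\log T)$ events. An index change may also move the platform concerned, which adds one switch. This proves the switching bound.

In a given slot, let $A$ be the admitted set and $O$ an optimal feasible mapping for the true means. The algorithms guarantee $\bar u(A)\ge\rho\,\bar u(O)$ on every event sequence. Hence
$$\rho\,u(O)-u(A)\le\sum_{\ell\in O}(u_\ell-\bar u_\ell)_++\sum_{\ell\in A}(\bar u_\ell-u_\ell)_+ . \tag{13}$$

Draw each link's samples when its platform joins. Call the link *good* if, for every power of two $c\le T$, the mean of its first $c$ samples is within $u^{\max}\sqrt{(\ln T)/c}$ of $u_\ell$. By Hoeffding's inequality, it fails to be good with probability at most $2(1+\log_2T)/T^2$. Such a link contributes at most $u^{\max}$ per slot to (13). The expected total from these links is $O(u^{\max}M\bar N)$.

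A good link has $\bar u_\ell\ge u_\ell$ at all times. After $c\ge1$ observations,
$$\bar u_\ell-u_\ell\le2u^{\max}\sqrt{2(\ln T)/c}.$$
If it is admitted $T_\ell$ times, it contributes at most $u^{\max}(1+4\sqrt{2T_\ell\ln T})$. There are at most $M\bar N$ links, and $\sum_\ell T_\ell\le NT$. The Cauchy–Schwarz inequality gives the first regret bound.

Once $c\ge8\Delta^2\gamma^{-2}\ln T$, a good link has $\bar u_\ell-u_\ell\le\gamma u_\ell$. These terms of (13) sum to at most $\gamma u(A)$ per slot. The earlier terms sum to at most $u^{\max}(1+16\Delta\gamma^{-1}\ln T)$ per link. Move $\gamma u(A)$ to the left side, divide by $1+\gamma$, and use $\rho/(1+\gamma)\ge\rho-\gamma$. This gives the second bound. □
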